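# A Nondegenerate Pontryagin Principle and a Hamiltonian Balance Law for the Parabolic Obstacle Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of the semilinear parabolic obstacle problem with state constraints and pointwise, possibly nonconvex and unbounded, control constraints. The Pontryagin principle of Bergounioux and Zidani for this problem is satisfied by every feasible pair. Under their hypotheses we prove a principle whose nontriviality condition involves only the multipliers of the cost and of the state constraints. If the control set is independent of time and the cost and state constraints satisfy additional regularity assumptions, the same multipliers obey a balance law for the Hamiltonian. This law is local in space for controls in $L^p$, $p>n+2$. If moreover the control set is a fixed compact set and the integrand is continuous, we obtain a pointwise Weierstrass–Erdmann condition on the contact set, wherever the pointwise state constraint is inactive. An example shows that the last two conditions do not follow from the minimum condition combined with Bouligand stationarity.

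**Keywords:** Obstacle problem, Pontryagin principle, state constraints, Weierstrass–Erdmann condition

**AMS subject classification.** 49K20, 49J40, 35K85

## 1. Introduction

This paper concerns necessary optimality conditions for the control of the obstacle problem

$$
\begin{aligned}
&\partial_t y+Ay+f(y)=u+\xi,\quad y\ge0,\quad \xi\ge 0,\quad y\,\xi=0\quad\text{in } Q=\Omega\times]0,T[,\\
&y=0\ \text{ on }\Sigma=\partial\Omega\times]0,T[,\qquad y(0)=y_o\ \text{ in }\Omega,
\end{aligned}\tag{1.1}
$$

where $A$ is a second order elliptic operator. The constraints are

$$u\in U_{ad}=\{u\in L^p(Q)\mid u(x,t)\in K(x,t)\text{ a.e.}\},\tag{1.2a}$$

$$\Phi(y)\in\mathcal C,\qquad g(x,t,y(x,t))\le0\ \text{ on }\overline Q,\tag{1.2b}$$

and the problem is

$$(\mathcal P)\qquad \text{minimize } J(y,u)=\int_QF(x,t,y,u)\,dx\,dt+\int_\Omega L(x,y(x,T))\,dx\ \text{ subject to (1.1), (1.2).}$$

For $g\equiv-1$ this is the problem of Bergounioux and Zidani [3]. They treat $\xi$ as a second control and attach a scalar multiplier to the constraint $\int_Q y\xi=0$. Because this multiplier enters their nontriviality condition, their system can be solved at every feasible pair (Remark 4.1). Bergounioux and Mignot [2] showed, for elliptic problems, that qualified multipliers of this kind may fail to exist.

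Two other approaches are well established. Regularization of the inequality is used by Barbu [1] and, with state constraints, by He [9] and Wang [18]. For elliptic inequalities it gives the Pontryagin principles of Bonnans–Casas [5] and Yong [20], and the stationarity systems studied by Wachsmuth [17] and Neitzel–Wachsmuth [13]. The other approach starts from Bouligand stationarity, that is, nonnegativity of the directional derivative of the reduced cost. When enough control directions are available it leads to strong stationarity: see Mignot–Puel [12] and, for parabolic problems, Christof [8]. Directional differentiability has recently been extended to two obstacles by Blomeyer and Christof [4].

We prove three results.

1. Under the hypotheses of [3], there is a Pontryagin principle in which the multipliers of the cost and of (1.2b) do not all vanish (Theorem 4.1). In particular it is qualified when there are no state constraints. It keeps the sign conditions of [3] in a weakened form, and examples show that a weakening is necessary.
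2. Under the additional assumptions (B1)–(B3) below, the same multipliers satisfy a balance law for the Hamiltonian, which is local in space if $p>n+2$ (Theorem 4.2).
3. If also $K$ is a fixed compact set and $F$ is continuous, the minimized Hamiltonian does not jump in time on the contact set, although the adjoint state may. This holds at every interior time and almost every contact point at which $g<0$ (Theorem 4.3).

The first result is the closest to the regularization literature. The other two are the main contribution, and to our knowledge they have no counterpart there. In Section 5.1 we exhibit a continuum of controls that satisfy the minimum condition and at which the reduced cost has zero Gâteaux derivative. No consequence of Bouligand stationarity can exclude any of them. Theorems 4.2 and 4.3 exclude all but one, which is the global minimizer.

Constancy of the Hamiltonian is classical in finite dimension, including nonsmooth problems [16]. Variations of time have also been used for time-optimal control of parabolic equations [14] and for sweeping processes [7]. The difficulty here is that the adjoint equation contains a measure on the contact set, which cannot be multiplied by $\partial_ty$.

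Our proof uses the penalization and the $L^1$ adjoint estimate of [1], and a penalty functional modelled on [3, 11]. We do not use Ekeland's principle, since the error it leaves in the minimum condition cannot be differentiated in time. We construct instead exact critical points among relaxed controls, by combining a deformation argument with chattering and Brouwer's theorem, in the tradition of Warga [19].

## 2. Assumptions

The domain $\Omega\subset\mathbb R^n$, $n\ge2$, is bounded with $C^2$ boundary, and $\frac n2+1<p<\infty$. We write $p'$ for the conjugate exponent and $s^\pm=\max(\pm s,0)$.

**(A1)** $Ay=-\sum_{i,j}\partial_i(a_{ij}(x)\partial_jy)+a_0(x)y$ is uniformly elliptic, with $a_{ij}\in C^2(\overline\Omega)$ and $a_0\in L^\infty(\Omega)$.

**(A2)** $f\in C^1(\mathbb R)$ is nondecreasing and globally Lipschitz.

**(A3)** $y_o\in H^1_0(\Omega)\cap C(\overline\Omega)$ and $y_o\ge0$.

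**(A4)** $K$ is a measurable multifunction on $Q$ with closed values in $\mathbb R$.

**(A5)** $F$ and $F_y$ are measurable in $(x,t)$ and continuous in $(y,u)$. For each $r>0$ there are $M_r\in L^1(Q)$ and $C_r$ such that $|F|+|F_y|\le M_r(x,t)+C_r|u|^p$ for $|y|\le r$.

**(A6)** $L$ is measurable in $x$ and $C^1$ in $y$, and $\sup_{|y|\le r}(|L|+|L_y|)\in L^1(\Omega)$ for each $r>0$.

**(A7)** $g$ and $g_y$ are continuous on $\overline Q\times\mathbb R$, and $\Phi:C(\overline Q)\to C(\overline Q)$ is $C^1$. The set $\mathcal C$ is closed, convex and of finite codimension: for some $z_0\in\mathcal C$, the set $\mathcal C-z_0$ is a neighbourhood of $0$ in a closed subspace $Z_0$ of codimension $m<\infty$.

These assumptions cover the obstacle problem of [3], where $p>n$ and $y_o\in W^{1,p}_0(\Omega)$. The next three are not used in Theorem 4.1.

**(B1)** $K$ does not depend on $t$, and $U_{ad}$ contains a bounded function.

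**(B2)** For a.e. $x$, the functions $F,F_t,F_y$ are continuous in $(t,y,u)$. They are bounded on bounded subsets of $Q\times\mathbb R^2$, and $F_t$ satisfies the bound in (A5). The derivative $g_t$ is continuous on $\overline Q\times\mathbb R$.

**(B3)** The restriction of the measure $\Phi'(y)^*\theta$ to the open cylinder $Q$ belongs to $L^{p'}(Q)$. If $y_k\to y$ in $C(\overline Q)$ and $\theta_k\to\theta$ weakly* in $\mathcal M(\overline Q)=C(\overline Q)^*$, these restrictions converge in $L^{p'}(Q)$.

*REMARK 2.1.* Assumption (B3) holds if $\Phi(y)$ is a $C^1$ function of $y(\cdot,T)$ and of finitely many integrals $\int_QG_i(x,t,y)$, with $G_i$ and $\partial_yG_i$ continuous on $\overline Q\times\mathbb R$. Pointwise constraints in $Q$ are expressed through $g$.

## 3. Existence and Approximation of Solutions to the Variational Inequality

Set $P=\partial_t+A$, $P^*=-\partial_t+A^*$ and

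$$\mathcal Z=\{z\in W^{2,1,p}(Q)\mid z=0\text{ on }\Sigma,\ z(0)=0\}.$$

We use the weak maximum principle and the following facts [10, Ch. III, IV]. For $c\in L^\infty(Q)$, the operator $P+c$ is an isomorphism from $\mathcal Z$ onto $L^p(Q)$. The same holds for every exponent in $]1,\infty[$ and for the backward equation. The embedding $\mathcal Z\subset C(\overline Q)$ is compact. The solution $y^o$ of $Py^o=0$ with the boundary and initial data of (1.1) lies in $C(\overline Q)\cap W^{2,1,2}(Q)$, and in $W^{2,1,p}$ away from $t=0$. All states are sought in $y^o+\mathcal Z$.

Let $b(s)=\sqrt{1+(s^-)^2}-1$. For $\varepsilon>0$ and $\psi\ge0$ with $\|\psi\|_{C^2(\overline Q)}\le1$, consider

$$Py+f(y)=u+\xi,\qquad \xi=\varepsilon^{-1}b(y+\psi).\tag{3.1}$$

The nonlinearity is $C^1$ and Lipschitz, so there is a unique solution $(y_u,\xi_u)$. The map $u\mapsto y_u$ is $C^1$ from $L^p(Q)$ to $C(\overline Q)$ and sends weakly convergent sequences to uniformly convergent ones. Its derivative in the direction $h$ is the solution $z\in\mathcal Z$ of

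$$Pz+(f'(y_u)+\beta)z=h,\qquad \beta=-\varepsilon^{-1}b'(y_u+\psi)\ge0.\tag{3.2}$$

Convexity of $b$ gives $b(s)\le sb'(s)$, hence

$$0\le\xi_u\le\beta\,\|y_u^-\|_\infty.\tag{3.3}$$

Put $c_0=1+\|a_0\|_\infty$ and $C_0=e^{c_0T}$.

**THEOREM 3.1.** *Assume (A1)–(A3).*

*(i) For $u\in L^p(Q)$, problem (1.1) has a unique solution $y=S(u)$, with $\xi\in L^p(Q)$. The map $S:L^p(Q)\to C(\overline Q)$ is Lipschitz.*

*(ii) If $\psi\xi=0$ a.e., then $y_u\to S(u)$ uniformly as $\varepsilon\to0$.*

*(iii) With $C$ independent of $\varepsilon$ and $\psi$,*

$$\|\xi_u\|_p\le C(1+\|u\|_p),\qquad 0\le S(u)-y_u\le C_0\|y_u^-\|_\infty.\tag{3.4}$$

*Proof.* By comparison, $|y_u|\le y^o+P^{-1}(|u|+|f(0)|)$. Let $A_0=A-a_0$. Multiply the equation for $y_u+\psi$ by $\xi_u^{p-1}$, which is a nonincreasing function of $y_u+\psi$ and vanishes on the parabolic boundary. The terms containing $\partial_t$ and $A_0$ are nonpositive, so

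$$\|\xi_u\|_p\le\|u-f(y_u)-a_0y_u+\partial_t\psi+A_0\psi\|_p .$$

This is the first estimate in (3.4).

As $\varepsilon\to0$, a subsequence of $y_u$ converges uniformly and $\xi_u$ converges weakly. The limit solves (1.1) with the complementarity conditions replaced by $y+\psi\ge0$, $\xi\ge0$, $(y+\psi)\xi=0$. That problem has at most one solution, by monotonicity and Gronwall's lemma. Taking $\psi=0$, and noting that $|y_{u_1}-y_{u_2}|\le P^{-1}|u_1-u_2|$, we get (i). If $\psi\xi=0$, then $S(u)$ also solves the shifted problem, which gives (ii).

Finally, $z=S(u)-y_u$ satisfies $Pz+cz=\xi-\xi_u$ with a bounded $c\ge0$. On $\{z<0\}$ we have $y_u>0$, so $\xi_u=0$. On $\{z>\|y_u^-\|_\infty\}$ we have $S(u)>0$, so $\xi=0$. Testing with $z^-$ and with $(z-e^{c_0t}\|y_u^-\|_\infty)^+$ gives the second estimate. ∎

For $\omega\in\mathcal M(\overline Q)$ and $c\in L^\infty(Q)$, the solution of $P^*q+cq=\omega$ is by definition the unique $q\in L^{p'}(Q)$ such that

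$$\int_Qq\,(Pz+cz)=\langle\omega,z\rangle\qquad\forall z\in\mathcal Z.$$

This formulation includes the conditions $q=0$ on $\Sigma$ and $q(T)=\omega|_{\Omega\times\{T\}}$.

## 4. Optimal Control of the Obstacle Problem

### 4.1. The contact set

From now on $\bar u$ is a *local solution* of $(\mathcal P)$: it is optimal among the feasible controls in an $L^p$-neighbourhood. Let $(\bar y,\bar\xi)$ be the corresponding solution of (1.1). A bar over $F$, $L$, $g$ or their derivatives means evaluation along $(\bar y,\bar u)$. We write $\operatorname{supp}\bar\xi$ for the support in $\overline Q$ of the measure $\bar\xi\,dx\,dt$.

**LEMMA 4.1.** *For a.e. $(x,t)\in\{\bar y=0\}$ we have $\bar u+\bar\xi=f(0)$, and $F(x,t,0,\bar u(x,t))\le F(x,t,0,v)$ for all $v\in K(x,t)$ with $v\le f(0)$.*

*Proof.* The identity holds because $P\bar y=0$ a.e. on $\{\bar y=0\}$. If the inequality failed on a set of positive measure, we could select a bounded measurable $v$ violating it on a subset of arbitrarily small positive measure. Replacing $(\bar u,\bar\xi)$ by $(v,f(0)-v)$ there leaves the state unchanged and lowers the cost. ∎

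Let $D$ be the set of points $(x,t)$ such that $f(0)\in K(x,t)$ and, for some $c>0$,

$$F(x,t,0,v)\ge F(x,t,0,f(0))+c\,(v-f(0))^+\qquad\forall v\in K(x,t).$$

This set depends only on the data. It is empty, for example, if $F$ is differentiable in $u$ and $f(0)$ is never a boundary point of $K(x,t)$.

### 4.2. Pontryagin principle

Define the Hamiltonian

$$H(x,t,y,v,q,\nu)=\nu F(x,t,y,v)+q\,(v-f(y)).$$

**THEOREM 4.1.** [Nondegenerate principle] *Assume (A1)–(A7) and let $\bar u$ be a local solution of $(\mathcal P)$. There exist $\nu\ge0$, measures $\theta,\gamma,\mu,\eta\in\mathcal M(\overline Q)$ and $q\in L^{p'}(Q)\cap L^1(0,T;W^{1,1}_0(\Omega))$ such that*

$$(\nu,\theta,\gamma)\ne0,\tag{4.1a}$$

$$\langle\theta,z-\Phi(\bar y)\rangle\le0\quad\forall z\in\mathcal C,\qquad\gamma\ge0,\qquad\langle\gamma,\bar g\rangle=0,\tag{4.1b}$$

$$P^*q+f'(\bar y)q=\nu\bar F_y+\nu\bar L_y\otimes\delta_T+\Phi'(\bar y)^*\theta+\bar g_y\gamma+\mu+\eta,\tag{4.1c}$$

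$$\mu\le0,\qquad\langle\mu,\bar y\rangle=0,\qquad\operatorname{supp}\eta\subset\operatorname{supp}\bar\xi,\tag{4.1d}$$

$$H(x,t,\bar y,\bar u,q,\nu)=\min_{v\in K(x,t)}H(x,t,\bar y,v,q,\nu)\quad\text{a.e. in }Q,\tag{4.1e}$$

$$q\,\bar\xi=0\ \text{ a.e. in }Q,\qquad q\ge0\ \text{ a.e. in }\{\bar y=0\}\setminus D.\tag{4.1f}$$

*Without state constraints ($\mathcal C=C(\overline Q)$, $g\equiv-1$), one may take $\nu=1$.*

*REMARK 4.1.* In [3, Theorem 4.2] there is no $\gamma$, the measure $\eta$ is $\lambda\bar\xi$ with $\lambda\in\mathbb R$, and (4.1f) is replaced by $q+\lambda\bar y\ge0$, $q\bar\xi=0$. Nontriviality there means $(\nu,\lambda,\mu,\theta)\ne0$. At any feasible pair, that system is solved by

$$\nu=0,\quad\theta=0,\quad q=0,\quad\lambda=1,\quad\mu=-\bar\xi.$$

The case $\bar\xi=0$ is noted in [3, Remark 4.2], and the phenomenon is familiar for finite-dimensional complementarity constraints [15]. Condition (4.1a) rules out this solution.

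For a smooth function $\zeta$, set

$$[A^*,\zeta]q=A^*(\zeta q)-\zeta A^*q=-\sum_{i,j}\big\{(a_{ij}+a_{ji})\,\partial_i\zeta\,\partial_jq+q\,\partial_j(a_{ij}\partial_i\zeta)\big\}.$$

**THEOREM 4.2.** [Balance law] *Assume in addition (B1)–(B3). The multipliers of Theorem 4.1 can be chosen so that $\mathcal E=\nu\bar F+q\,\partial_t\bar y$ satisfies*

$$\int_Q\Big\{\mathcal E\,\partial_t\zeta-\partial_t\bar y\,[A^*,\zeta]q+\zeta\big(\nu\bar F_t-\partial_t\bar y\;\Phi'(\bar y)^*\theta\big)\Big\}\,dx\,dt+\langle\gamma,\zeta\bar g_t\rangle=0\tag{4.2}$$

*for every $\zeta=\zeta(t)\in C_c^\infty(]0,T[)$ and, if $p>n+2$, for every $\zeta\in C^\infty_c(\overline\Omega\times]0,T[)$. In particular, if $F$ and $g$ do not depend on $t$ and $\Phi$ depends only on $y(\cdot,T)$, then $\int_\Omega\mathcal E(x,t)\,dx$ is a.e. equal to a constant.*

The measures $\mu$ and $\eta$ do not appear in (4.2). To express this pointwise, let $Q_r=B_r(0)\times]-r^2,r^2[$ and $q_r(x,t)=q(x_0+rx,t_0+r^2t)$. We say that $q$ has the *one-sided values* $q_-,q_+\in\mathbb R$ at $(x_0,t_0)$ if, as $r\to0$,

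$$q_r\to q_*:=q_-1_{\{t<0\}}+q_+1_{\{t>0\}},\quad\nabla q_r\to0\quad\text{in }L^s(Q_1),\quad 1\le s<\tfrac{n+2}{n+1}.\tag{4.3}$$

**THEOREM 4.3.** [Weierstrass–Erdmann condition] *In the setting of Theorem 4.2, let $K$ be a fixed compact set, let $F$ be continuous on $\overline Q\times\mathbb R^2$, and take $p>n+2$. For every $t_0\in]0,T[$ and a.e. $x_0\in\Omega$ with $\bar y(x_0,t_0)=0$ and $g(x_0,t_0,0)<0$, the one-sided values exist and*

$$\min_{v\in K}H(x_0,t_0,0,v,q_-,\nu)=\min_{v\in K}H(x_0,t_0,0,v,q_+,\nu).\tag{4.4}$$

When $K$ is compact, the notion of local solution does not depend on $p$, so $p>n+2$ is no restriction.

The proofs use the following properties of equations with measure data.

**PROPOSITION 4.1.** *(i) If $c,\beta\in L^\infty(Q)$ are nonnegative and $P^*q+(c+\beta)q=\omega$, then $\int_Q(1+\beta)|q|\le C_0\|\omega\|$.*

*(ii) The solution operator of $P^*q=\omega$ is compact from $\mathcal M(\overline Q)$ into $L^{p'}(Q)$, and into $L^s(0,T;W^{1,s}_0(\Omega))$ for $1\le s<\frac{n+2}{n+1}$.*

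*(iii) If $P^*q=\omega$ and $t_0\in]0,T[$, then $q$ has one-sided values at $(x_0,t_0)$ for a.e. $x_0\in\Omega$.*

*Proof.* (i) Test with the solution of $Pz+(c+\beta)z=(1+\beta)\operatorname{sign}q$. By comparison, $|z|\le e^{c_0t}$.

(ii) The operator $P^{-1}$ is compact from $L^p(Q)$ into $C(\overline Q)$. For $s'>n+2$, the operator $P^{-1}\operatorname{div}$ is bounded from $L^{s'}(Q)^n$ into a Hölder space [10, Ch. III, §§7, 10], hence compact into $C(\overline Q)$. Take adjoints.

(iii) We follow the classical maximal function proof of Fatou's theorem. Multiply $q$ by a cut-off function in $C_c^\infty(Q)$, move $a_0q$ to the right-hand side and extend the $a_{ij}$ to $\mathbb R^n$. By (ii) we may then assume

$$q(x,t)=\int_{\{t'>t\}} G(x,x',t'-t)\,d\omega(x',t'),$$

where $\omega$ is a finite measure on $\mathbb R^n\times[0,T]$ and $G$ is the fundamental solution. By [10, Ch. IV, §13],

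$$|G|+\sqrt\tau\,|\nabla_xG|\le C\,\mathcal G(x-x',\tau),\qquad\mathcal G(x,\tau)=\tau^{-n/2}e^{-c|x|^2/\tau}.$$

Fix $s$ and let $N_r\omega(x_0)=\|q_r\|_{L^s(Q_1)}+\|\nabla q_r\|_{L^s(Q_1)}$ for $r\le1$. Consider a unit mass at $(x',t')$, and decrease $c$ as needed. If $|t'-t_0|\le2r^2$, it contributes at most $C\mathcal G(x'-x_0,r^2)$, because $(\tau^{-1/2}\mathcal G)^s$ is locally integrable. If $t'-t_0>2r^2$, it contributes at most $C\mathcal G(x'-x_0,t'-t_0)$. Otherwise it contributes nothing. Minkowski's inequality gives

$$N_r\omega(x_0)\le C\int\mathcal G(x'-x_0,r^2)\,d|\omega|+C\int_{\{t'>t_0\}}\mathcal G(x'-x_0,t'-t_0)\,d|\omega|.\tag{4.5}$$

The first term is bounded by a multiple of the Hardy–Littlewood maximal function of the spatial marginal of $|\omega|$. The second has $L^1(\mathbb R^n)$-norm at most $C\|\omega\|$. Hence $|\{\sup_rN_r\omega>\delta\}|\le C\|\omega\|/\delta$. Consequently the measures for which (4.3) holds a.e. form a subspace that is closed in total variation. It contains:

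- measures vanishing near $\{t=t_0\}$, since $q$ and $\nabla q$ are then continuous near that hyperplane;
- measures $j\,dx\otimes\delta_{t_0}$ with $j\in C_c^\infty$, since $q$ then vanishes for $t>t_0$ and is continuous up to $t_0$, with bounded gradient, for $t<t_0$;
- measures $\omega_0\otimes\delta_{t_0}$ with $\omega_0$ singular, since the right-hand side of (4.5) then tends to $0$ a.e.

These measures span a dense subspace. ∎

### 4.3. Proof of Theorems 4.1 and 4.2

*Step 1: Relaxed controls.*

Let $u_0$ be a measurable selection of $K$ of least absolute value. For $R>0$, set

$$K_R(x,t)=\{v\in K(x,t)\mid|v|\le|u_0(x,t)|+R\}.$$

For $u\in U_{ad}$, let $u^R$ equal $u$ where $u\in K_R$ and $u_0$ elsewhere. Then $u^R\to u$ in $L^p(Q)$ as $R\to\infty$.

Let $\mathcal R$ be the set of measurable families $\sigma=(\sigma_{x,t})$ of probability measures on $K_R(x,t)$. Write $\langle h\rangle_\sigma=\int h(x,t,v)\,d\sigma_{x,t}(v)$ and $u_\sigma=\langle v\rangle_\sigma$. Give $\mathcal R$ the weakest topology for which $\sigma\mapsto\int_Q\langle h\rangle_\sigma$ is continuous for all Carathéodory functions $h$ with $\sup_{K_R}|h|\in L^1(Q)$. Then $\mathcal R$ is convex, compact and metrizable, and ordinary controls, viewed as families of Dirac masses, are dense in it. This is [19, Ch. IV], after dividing $v$ by $|u_0|+R$. We define $J(y,\sigma)$ by replacing $F$ with $\langle F\rangle_\sigma$.

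We need a penalty that forces convergence to $\bar u$ and whose coefficients are smooth in time. Choose $\phi_j\in C^1(\overline Q)$, $j\ge1$, with dense span in $L^{p'}(Q)$ and $\|\phi_j\|_{C^1}\le2^{-j}$. Set

$$I_0(\sigma)=\int_Q\big(\langle|v|^p\rangle_\sigma-|\bar u|^p\big),\qquad I_j(\sigma)=\int_Q(u_\sigma-\bar u)\phi_j,\qquad\Pi=\sum_{j\ge0}I_j^2 .$$

**LEMMA 4.2.** *Let $\sigma_k$ be relaxed controls, with $R$ depending on $k$, such that $\Pi(\sigma_k)\to0$. Then $\int_Q\langle|v-\bar u|^p\rangle_{\sigma_k}\to0$. If also $y_k\to\bar y$ uniformly, then $\langle F(\cdot,y_k,v)\rangle_{\sigma_k}\to\bar F$ in $L^1(Q)$. The same holds for $F_y$ and, under (B2), for $F_t$.*

*Proof.* The functions $u_{\sigma_k}$ are bounded in $L^p(Q)$ and converge weakly to $\bar u$. Since $p\ge2$,

$$c_p|v-\bar u|^p\le|v|^p-|\bar u|^p-p|\bar u|^{p-2}\bar u\,(v-\bar u)$$

with $c_p>0$. Integrating gives the first claim. Thus the quantile functions of $\sigma_k$ converge to $\bar u$ in $L^p(Q\times]0,1[)$. The other claims follow from the growth bounds and Vitali's theorem. ∎

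*Step 2: Penalized problems.*

Let $Z_1$ be a complement of $Z_0$, and let $\Lambda:C(\overline Q)\to\mathbb R^m$ be a continuous linear surjection with kernel $Z_0$. Let

$$\mathcal B=\{\ell\in\mathcal M(\overline Q)\mid\ell\le1\text{ on }\mathcal C-z_0+Z_1\}.$$

This set is weakly* compact and metrizable, and its elements vanish on $Z_1$. By the bipolar theorem, $z\in\mathcal C$ if and only if $\Lambda(z-z_0)=0$ and $\langle\ell,z-z_0\rangle\le1$ for all $\ell\in\mathcal B$.

Set $E(y)=\Lambda(\Phi(y)-z_0)$. On the compact disjoint union $X=\{*\}\sqcup\mathcal B\sqcup\overline Q$, define $c(y,\sigma)\in C(X)$ by

$$c_*=J(y,\sigma)-J(\bar y,\bar u),\qquad c_\ell=\langle\ell,\Phi(y)-z_0\rangle-1,\qquad c_{(x,t)}=g(x,t,y(x,t)).$$

Fix $r_0,C_1>0$ such that, for all $u\in U_{ad}$ with $\|u-\bar u\|_p\le r_0$:

- the relations $\max_X c(S(u),u)<0$ and $E(S(u))=0$ do not hold together;
- $c(\cdot,u)$ and $E$ are $C_1$-Lipschitz on $\{\|y-\bar y\|_\infty\le r_0\}$.

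This is possible by local optimality and (A5)–(A7). Put $M=32C_0C_1$.

Given a probability measure $\mathfrak m$ with full support on a compact metric space, and a continuous function $h$, let

$$\operatorname{smax}h=N^{-1}\log\int e^{Nh}\,d\mathfrak m .$$

This functional is convex, $C^1$, $1$-Lipschitz and at most $\max h$. As $N\to\infty$ it converges to $\max h$, uniformly on compact sets of functions. Its derivative is the probability measure $\pi[h]$ proportional to $e^{Nh}\mathfrak m$. Convexity and $\operatorname{smax}0=0$ give

$$\langle\pi[h],h\rangle\ge\operatorname{smax}h.\tag{4.6}$$

We use this construction on $X$ and on $\overline Q$. In both cases $\mathfrak m$ is a multiple of Lebesgue measure on $\overline Q$.

Choose $\psi\ge0$ with $\|\psi\|_{C^2}\le1$ and $\{\psi=0\}=\operatorname{supp}\bar\xi$. For $k\ge1$, let $\rho=1/k$ and $\psi_k=k^{-1/2}\psi$. Denote by $y_\sigma$ the solution of (3.1) with control $u_\sigma$ and shift $\psi_k$. By Theorem 3.1(ii) we can choose $\varepsilon$, and then $R\ge k$, so that $v_0=\bar u^R$ satisfies

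$$\max c(y_{v_0},v_0)\le\tfrac\rho{10},\qquad|E(y_{v_0})|\le\tfrac\rho{10},\qquad M\|y_{v_0}^-\|_\infty+\Pi(v_0)\le\tfrac\rho{10}.$$

The maps $\sigma\mapsto y_\sigma$ and $\sigma\mapsto c(y_\sigma,\sigma)$ are continuous on the compact set $\mathcal R$. Also $\max(-y_\sigma)=\|y_\sigma^-\|_\infty$, because $y_\sigma=0$ on $\Sigma$. We can therefore choose $N\ge k$ such that, on $\mathcal R$,

$$\max c(y_\sigma,\sigma)\le\operatorname{smax}c(y_\sigma,\sigma)+\tfrac\rho8,\qquad M\|y_\sigma^-\|_\infty\le M\operatorname{smax}(-y_\sigma)+\rho.\tag{4.7}$$

For $a$ in the ball $B=\{a\in\mathbb R^m\mid|a|\le\rho\}$, which is a point if $m=0$, define

$$V(\sigma,a)=\Big\{\big[(\operatorname{smax}c(y_\sigma,\sigma)+\rho)^+\big]^2+|E(y_\sigma)-a|^2\Big\}^{1/2},$$

$$W(\sigma,a)=V(\sigma,a)+M\operatorname{smax}(-y_\sigma)+\Pi(\sigma).$$

Then $W(v_0,a)\le2\rho$ on $B$, and

$$W(\sigma,a)\le3\rho\quad\Longrightarrow\quad M\|y_\sigma^-\|_\infty+\Pi(\sigma)\le4\rho.\tag{4.8}$$

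By Lemma 4.2 and Theorem 3.1, as $k\to\infty$ and uniformly over such $\sigma$,

$$\|u_\sigma-\bar u\|_p+\|y_\sigma-\bar y\|_\infty+\|S(u_\sigma)-\bar y\|_\infty\to0.\tag{4.9}$$

*Step 3: Exact critical points.*

Where $V>0$, the functions $V$ and $W$ have derivatives $V'(\sigma,a;\sigma'-\sigma)$ and $W'(\sigma,a;\sigma'-\sigma)$ along segments of $\mathcal R$. By (3.2), (A5)–(A7) and dominated convergence, these are affine in $\sigma'$ and jointly continuous in $(\sigma,a,\sigma')$.

**LEMMA 4.3.** *For all large $k$ there are $(\sigma_k,a_k)\in\mathcal R\times B$ and $s_k\in[0,1]$ such that $W(\sigma_k,a_k)\le2\rho$, $V(\sigma_k,a_k)\ge\rho/4$ and*

$$\big((1-s_k)V'+s_kW'\big)(\sigma_k,a_k;\sigma-\sigma_k)\ge0\qquad\forall\sigma\in\mathcal R.\tag{4.10}$$

*Proof.* Take $k$ so large that the quantity in (4.9) is at most $r_0$, and suppose the claim is false. At each point of the compact set $\mathcal K=\{W\le2\rho,\ V\ge\rho/4\}$, the pairs $(V',W')$ form a convex subset of $\mathbb R^2$. This subset meets the open negative quadrant, since otherwise separation would give (4.10).

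By density and compactness there are ordinary controls $v_1,\dots,v_l\in\mathcal R$ and $\delta>0$ such that

$$\max_id_i\ge\delta\ \text{ on }\mathcal K,\qquad d_i(\sigma,a)=\big[\max\{V',W'\}(\sigma,a;v_i-\sigma)\big]^-.$$

Let $\Delta$ be the simplex with vertices $\mathbf e_0,\dots,\mathbf e_l$. Associate with $\lambda\in\Delta$ the relaxed control $\sigma_\lambda=\sum_i\lambda_i\delta_{v_i}$, and set

$$\mathcal T_a(\lambda)=\lambda+\tau\,(V-\rho/4)^+\sum_{i=1}^ld_i\,(\mathbf e_i-\lambda).$$

Here $V$ and $d_i$ are evaluated at $(\sigma_\lambda,a)$, and $\mathcal T_a(\lambda)=\lambda$ if $V\le\rho/4$. For small $\tau>0$, this defines a continuous map from $\Delta\times B$ to $\Delta$.

On $\mathcal K$, the derivatives of $V$ and $W$ along $\sum d_i(\mathbf e_i-\lambda)$ are at most $-\sum d_i^2\le-\delta^2$. Their $\lambda$-gradients are uniformly continuous on $\{V\ge\rho/8\}$. So, for small $\tau$ and whenever $W\le2\rho$, the map $\mathcal T_a$ decreases both $V$ and $W$ by at least $\frac12\tau\delta^2(V-\rho/4)^+$. Starting from $\mathbf e_0$, the quantity $(V-\rho/4)^+$ therefore decays geometrically, uniformly in $a$. A fixed number of iterations produces a continuous map $a\mapsto\lambda(a)$ along which $V\le\rho/3$ and $W\le2\rho$.

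We now return to ordinary controls. Let $u^j_\lambda(x,t)=v_i(x,t)$ when the fractional part of $jt$ lies in $[\lambda_0+\dots+\lambda_{i-1},\lambda_0+\dots+\lambda_i[$. The map $\lambda\mapsto u_\lambda^j$ is continuous into $L^p(Q)$. If $\lambda^j\to\lambda$, the indicator functions of the corresponding time sets converge weakly* to $\lambda_i$. Hence $u^j_\lambda\to\sigma_\lambda$ in $\mathcal R$, uniformly in $\lambda$. For $j$ large, $u(a)=u^j_{\lambda(a)}$ thus satisfies $V(u(a),a)\le\rho/2$ and $W(u(a),a)\le3\rho$ on $B$.

By (3.4) and (4.8),

$$\|S(u(a))-y_{u(a)}\|_\infty\le4C_0\rho/M=\rho/(8C_1).$$

Together with (4.7), this gives

$$\max c\big(S(u(a)),u(a)\big)\le-\rho/4,\qquad|E(S(u(a)))-a|\le5\rho/8 .$$

By Brouwer's theorem, the map $a\mapsto a-E(S(u(a)))$ has a fixed point in $B$. At that point $E(S(u(a)))=0$, contrary to the choice of $r_0$. ∎

*Step 4: Convergence of the multipliers.*

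Let $u_k,y_k,\xi_k,\beta_k$ correspond to $\sigma_k$, and let $c_k=c(y_k,\sigma_k)$. Define

$$\pi_k=\frac{(\operatorname{smax}c_k+\rho)^+}{V(\sigma_k,a_k)}\,\pi[c_k],\qquad w_k=\frac{E(y_k)-a_k}{V(\sigma_k,a_k)},$$

so that $\pi_k(X)^2+|w_k|^2=1$. Set

$$\nu_k=\pi_k(\{*\}),\quad\theta_k=\int_{\mathcal B}\ell\,d\pi_k+\Lambda^*w_k,\quad\gamma_k=\pi_k|_{\overline Q},\quad\mu_k=-s_kM\,\pi[-y_k].$$

With the data evaluated at $y_k$, let $q_k$ solve

$$P^*q_k+(f'(y_k)+\beta_k)q_k=\nu_k\langle F_y\rangle_{\sigma_k}+\nu_kL_y\otimes\delta_T+\Phi'(y_k)^*\theta_k+g_y\gamma_k+\mu_k,\tag{4.11}$$

and put $\eta_k=-\beta_kq_k$. By (3.2), inequality (4.10) says that $\sigma_k$ minimizes $\int_Q\langle h_k\rangle_\sigma$ over $\mathcal R$, where

$$h_k(x,t,v)=\nu_kF(x,t,y_k,v)+(q_k+\chi_k)v+\kappa_k|v|^p,$$

$$\kappa_k=2s_kI_0(\sigma_k),\qquad\chi_k=2s_k\sum_{j\ge1}I_j(\sigma_k)\phi_j .$$

By (4.8), $\kappa_k\to0$ and $\chi_k\to0$ in $C^1(\overline Q)$. By measurable selection, for a.e. $(x,t)$,

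$$(\sigma_k)_{x,t}\ \text{ is carried by the minimizers of }h_k(x,t,\cdot)\text{ on }K_R(x,t).\tag{4.12}$$

By (4.9), $u_k\to\bar u$ in $L^p(Q)$ and $y_k\to\bar y$ uniformly. By (3.4), $y_k-\bar y\rightharpoonup0$ in $\mathcal Z$ and $\xi_k\rightharpoonup\bar\xi$ in $L^p(Q)$. The right-hand side of (4.11) is bounded in $\mathcal M(\overline Q)$, so Proposition 4.1(i) bounds $q_k$ and $\eta_k$ in $L^1(Q)$.

Along a subsequence, $w_k\to w$ and $(\pi_k,\mu_k,\eta_k)\to(\pi,\mu,\eta)$ weakly*. Moreover $q_k\to q$ strongly in the spaces of Proposition 4.1(ii). The triple $(\nu_k,\theta_k,\gamma_k)$ converges weakly* to the triple $(\nu,\theta,\gamma)$ built from $(\pi,w)$ by the same formulas. With Lemma 4.2, equation (4.11) yields (4.1c).

*Conditions (4.1a) and (4.1b).* By (4.6), $\langle\pi_k,c_k\rangle\ge-\rho$. Since $c_k\to c(\bar y,\bar u)\le0$ uniformly, $\pi$ is carried by $\{c(\bar y,\bar u)=0\}$. Thus $\langle\gamma,\bar g\rangle=0$ and, for $z\in\mathcal C$,

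$$\langle\theta,z-\Phi(\bar y)\rangle=\int_{\mathcal B}\big(\langle\ell,z-z_0\rangle-1\big)\,d\pi\le0.$$

If $\theta=0$, restriction to $Z_1$ gives $w=0$, and also $\pi(\mathcal B)=\langle\theta,\Phi(\bar y)-z_0\rangle=0$. Then $\nu+\gamma(\overline Q)=\pi(X)=1$. This proves (4.1a).

*Condition (4.1d).* By (4.6) and (4.7), $\langle\mu_k,y_k\rangle\ge-\rho$. Since $\mu\le0\le\bar y$, we get $\langle\mu,\bar y\rangle=0$. Where $\eta_k\ne0$ we have $y_k+\psi_k<0$, hence

$$\psi\le k^{1/2}\|y_k^-\|_\infty\le4k^{-1/2}/M.$$

Therefore $\eta$ is supported in $\{\psi=0\}=\operatorname{supp}\bar\xi$.

*Condition (4.1e).* For $u\in U_{ad}$, pass to the limit in $\int_Q\langle h_k\rangle_{\sigma_k}\le\int_Qh_k(\cdot,u^R)$. This gives

$$\int_Q(\nu\bar F+q\bar u)\le\int_Q(\nu F(\cdot,\bar y,u)+qu).$$

The pointwise form follows by measurable selection.

*Condition (4.1f).* By (3.3), $\int_Q|q_k|\xi_k\le\|y_k^-\|_\infty\|\eta_k\|_1\to0$. Hence $\int_Q|q|\bar\xi=0$. At almost every contact point with $q<0$ we thus have $\bar\xi=0$ and $\bar u=f(0)$. For $v\in K(x,t)$ with $v>f(0)$, (4.1e) gives

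$$\nu\big(F(x,t,0,v)-F(x,t,0,f(0))\big)\ge|q|\,(v-f(0)).$$

In particular $\nu>0$ if such a $v$ exists. Lemma 4.1 covers $v\le f(0)$, so the point belongs to $D$. Theorem 4.1 is proved.

*Step 5: The balance law.*

Assume (B1)–(B3). Then $K_R$ is uniformly bounded and independent of $t$. The measures $\gamma_k$ and $\mu_k$ have bounded densities, so the right-hand side of (4.11), restricted to $Q$, lies in $L^{p'}(Q)$. Multiplying by a cut-off function of $t$ shows that $q_k\in W^{2,1,p'}$ away from $t=0$ and $t=T$.

For a.e. $x$, the functions $y_k(x,\cdot)$ and $q_k(x,\cdot)$ are locally absolutely continuous on $]0,T[$. By (B2), so is $\min_{v\in K_R}h_k(x,\cdot,v)$. Let $t$ be a point of differentiability of all three, and let $v$ be a minimizer at time $t$. The nonnegative function $h_k(x,\cdot,v)-\min_{K_R} h_k$ vanishes at $t$, so its derivative vanishes there.

Average this identity in $v$, using (4.12). With $F_k=\langle\nu_kF+\chi_kv+\kappa_k|v|^p\rangle_{\sigma_k}$, we obtain

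$$\partial_t(F_k+q_ku_k)=\nu_k\langle F_t\rangle_{\sigma_k}+\nu_k\langle F_y\rangle_{\sigma_k}\partial_ty_k+u_k\,\partial_t(q_k+\chi_k).$$

Add the time derivative of $q_k(\xi_k-f(y_k))$. Using $\partial_t\xi_k=-\beta_k\partial_t(y_k+\psi_k)$ and (4.11), we find

$$\partial_t(F_k+q_kPy_k)=\partial_tq_k\,Py_k+\partial_ty_k\,P^*q_k+r_k,\tag{4.13}$$

where

$$r_k=\nu_k\langle F_t\rangle_{\sigma_k}+u_k\partial_t\chi_k+\eta_k\partial_t\psi_k-\partial_ty_k\big(\Phi'(y_k)^*\theta_k+g_y\gamma_k+\mu_k\big).$$

All terms are integrable away from $t=0$ and $t=T$.

Let $\zeta\in C_c^\infty(\overline\Omega\times]0,T[)$. Since $A$ does not depend on $t$, mollifying $\zeta q_k$ in time and integrating by parts gives

$$\int_QPy_k\;\partial_t(\zeta q_k)=-\int_Q\partial_ty_k\;P^*(\zeta q_k).$$

Testing (4.13) with $\zeta$ therefore yields

$$\int_Q\Big\{(F_k+q_k\partial_ty_k)\,\partial_t\zeta-\partial_ty_k\,[A^*,\zeta]q_k+\zeta r_k\Big\}=0.\tag{4.14}$$

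The densities of $\gamma_k$ and $\mu_k$ are constant multiples of $e^{Ng(\cdot,y_k)}$ and $e^{-Ny_k}$. Hence

$$-\partial_ty_k\,(g_y\gamma_k+\mu_k)=g_t\gamma_k+N^{-1}\partial_t(\mu_k-\gamma_k).$$

Tested with $\zeta$, this tends to $\langle\gamma,\zeta\bar g_t\rangle$, because the masses are bounded and $N\ge k$.

The terms $u_k\partial_t\chi_k$ and $\eta_k\partial_t\psi_k$ tend to $0$ in $L^1(Q)$. By Lemma 4.2, $F_k\to\nu\bar F$ and $\nu_k\langle F_t\rangle_{\sigma_k}\to\nu\bar F_t$ in $L^1(Q)$. In the remaining terms, $\partial_ty_k$ converges weakly in $L^p$ on $\operatorname{supp}\zeta$. Its cofactors $q_k$ and $\Phi'(y_k)^*\theta_k$ converge strongly in $L^{p'}(Q)$. So does $[A^*,\zeta]q_k$ if $p>n+2$, and this commutator vanishes if $\zeta=\zeta(t)$. Thus (4.14) tends to (4.2). ∎

### 4.4. Proof of Theorem 4.3

Fix $t_0$. After discarding a null set, we may assume that $x_0$ is a density point of $\{\bar y(\cdot,t_0)=0\}$, that (4.3) holds (Proposition 4.1(iii)), and that

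$$\int_{B_r(x_0)\times]0,T[}|\Phi'(\bar y)^*\theta|^{p'}=O(r^n).\tag{4.15}$$

Set $y_r(x,t)=r^{-2}\bar y(x_0+rx,t_0+r^2t)$ and $A_*=-\sum a_{ij}(x_0)\partial_i\partial_j$. Note that $P\bar y=(\bar u-f(\bar y))1_{\{\bar y>0\}}$ is bounded.

*Step 1: Quadratic growth.* We claim that $\Theta(r)=\sup_{Q_1}y_r$ is bounded on some interval $]0,r_1]$. The argument is a standard one in free boundary theory; compare [6].

If the claim fails, there are $r_j\to0$ with $\Theta(r_j)=\max_{[r_j,r_1]}\Theta\to\infty$. The functions $Y_j=y_{r_j}/\Theta(r_j)$ satisfy $\sup_{Q_1}Y_j=1$, and $0\le Y_j\le R^2$ on $Q_R$ for $1\le R\le r_1/r_j$. By interior $W^{2,1,p}$ estimates, a subsequence converges locally uniformly to a function $Y\ge0$ of polynomial growth, with $(\partial_t+A_*)Y=0$ in $\mathbb R^{n+1}$.

Since $x_0$ is a density point, $Y(\cdot,0)=0$. The strong maximum principle gives $Y=0$ for $t\le0$, and uniqueness for the Cauchy problem gives $Y=0$ for $t\ge0$. This contradicts $\sup_{Q_1}Y=1$.

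By the same interior estimates, along some sequence $r\to0$ the functions $y_r$ converge uniformly, and weakly in $W^{2,1,p}(Q_1)$, to a function $y_*$. Again $y_*(\cdot,0)=0$.

*Step 2: Blow-up of the balance law.* By (4.1e) and $q\bar\xi=0$,

$$\mathcal E=\min_{v\in K}H(x,t,\bar y,v,q,\nu)-q\,A\bar y .$$

For $\zeta\in C_c^\infty(Q_1)$, insert $\zeta\big(\frac{x-x_0}r,\frac{t-t_0}{r^2}\big)$ into (4.2) and divide by $r^n$. The term with $\gamma$ vanishes for small $r$, by (4.1b). The term with $\bar F_t$ is $O(r^2)$. By Step 1 and (4.15), the term with $\theta$ is

$$O\big(r^{-n}\,r^{(n+2)/p}\,r^{n/p'}\big)=O(r^{2/p}).$$

Write $\mathcal H(s)=\min_{v\in K}H(x_0,t_0,0,v,s,\nu)$, which is a Lipschitz function of $s$. Since (4.3) holds in $L^{p'}(Q_1)$, the other terms converge, and

$$\int_{Q_1}\mathcal H(q_*)\,\partial_t\zeta=\int_{Q_1}q_*\big(A_*y_*\,\partial_t\zeta+\partial_ty_*\,A_*\zeta\big)=\int_{Q_1}q_*\,\partial_t\big(y_*A_*\zeta\big).$$

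The last equality holds because $q_*$ does not depend on $x$. The right-hand side equals $(q_--q_+)\int(y_*A_*\zeta)(x,0)\,dx=0$. The left-hand side equals $(\mathcal H(q_-)-\mathcal H(q_+))\int\zeta(x,0)\,dx$. This proves (4.4). ∎

## 5. Examples

There are no state constraints in this section, so $\nu=1$. We first specialize Theorem 4.3 to a quadratic control cost.

**THEOREM 5.1.** *Under the assumptions of Theorem 4.3, let $K=[u_a,u_b]$ and $F=F_0(x,t,y)+\frac\alpha2(u-u_d(x))^2$, with $\alpha>0$ and $u_d\in C(\overline\Omega)$. For every $t_0\in]0,T[$ and a.e. $x_0$ with $\bar y(x_0,t_0)=0$, the control has one-sided limits $u_\pm$, in the sense of the first limit in (4.3). If both lie in $]u_a,u_b[$, then*

$$u_+=u_-\qquad\text{or}\qquad u_++u_-=2f(0).\tag{5.1}$$

*Proof.* By (4.1e), $\bar u$ is the projection of $u_d-q/\alpha$ onto $K$, so the limits exist. If they are interior, then $q_\pm=\alpha(u_d-u_\pm)$ and

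$$\mathcal H(q_\pm)=F_0+\tfrac\alpha2\big[(u_d-f(0))^2-(u_\pm-f(0))^2\big].$$

Now apply (4.4). ∎

### 5.1. Case of a continuum of stationary controls

Let $(\lambda_1,\varphi)$ be the first Dirichlet eigenpair of $-\Delta$, with $\varphi>0$ and $\max\varphi=1$. Take $A=-\Delta-\lambda_1$, $f=0$, $y_o=0$, $T=2$, $K=[-4,4]$ and

$$F=\tfrac12(u+\varphi)^2+\varphi y,\qquad L=-3\varphi y .$$

With $\hat q=-(1+t)\varphi$, integration by parts gives

$$J(y,u)=\int_Q\Big\{\tfrac12(u+\varphi)^2+\hat q\,Py\Big\}.\tag{5.2}$$

For $0<\tau<2$, consider the following controls, with their states and multipliers in (1.1):

$$u^\tau=-\varphi\,1_{\{t<\tau\}}+t\varphi\,1_{\{t>\tau\}},\qquad y^\tau=\tfrac12(t^2-\tau^2)^+\varphi,\qquad\xi^\tau=\varphi\,1_{\{t<\tau\}} .$$

*Only $u^1$ is optimal.* We have $J(y^\tau,u^\tau)=\frac12\|\varphi\|_2^2\int_\tau^2(1-t^2)\,dt$. So $u^\tau$ is not a local solution if $\tau\ne1$. For an arbitrary control, the integrand of (5.2) is at least $\frac12(1-t^2)\varphi^2$ on $\{y>0\}$, where $Py=u$. It is nonnegative on $\{y=0\}$, where $Py=0$. Thus it is at least $\frac12\min(0,1-t^2)\varphi^2$, and $u^1$ is a global solution.

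*Every $u^\tau$ is stationary.* Let $u=u^\tau+sh$ with $h\in L^p(Q)$, and let $y=S(u)$. Since $u\le Py\le u^+$ and $y\ge0$, comparison gives

$$P^{-1}(u1_{\{t>\tau\}})\le y\le P^{-1}(u^+).$$

By dominated convergence, $\|u^+-u1_{\{t>\tau\}}\|_p=o(s)$. Hence $S$ is Gâteaux differentiable at $u^\tau$, with $S'(u^\tau)h=P^{-1}(h1_{\{t>\tau\}})$. With $q^\tau=\hat q1_{\{t>\tau\}}$, the gradient of the reduced cost is $u^\tau+\varphi+q^\tau=0$. Moreover, all of (4.1) holds with

$$q=q^\tau,\qquad\mu=0,\qquad\eta=(1+\tau)\varphi\otimes\delta_\tau-\varphi1_{\{t<\tau\}}.$$

*The new conditions select $\tau=1$.* Condition (4.1e) forces $q=q^\tau$. Then $\int_\Omega\mathcal E\,dx$ equals $0$ for $t<\tau$ and $\frac12(1-\tau^2)\|\varphi\|_2^2$ for $t>\tau$. So (4.2) requires $\tau=1$. Condition (5.1) gives the same conclusion, since $u_-=-\varphi$ and $u_+=\tau\varphi$.

At the solution $u^1$, the measure $\mu+\eta$ has a nonzero positive singular part in $Q$. It cannot be the sum of a nonpositive measure and a multiple of $\bar\xi$. Hence the system of [3] has no solution with $\nu>0$ here, and $\eta$ cannot be replaced by $\lambda\bar\xi$ in Theorem 4.1.

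*REMARK 5.1.* The local law is strictly stronger than constancy of $\int_\Omega\mathcal E\,dx$. Replace $(u+\varphi)^2$ by $(u+d)^2$, where $d\in C(\overline\Omega)$, $d\not\equiv\varphi$, $0<d<2\varphi$ in $\Omega$ and $\int_\Omega d\varphi=\int_\Omega\varphi^2$. Consider the control equal to $-d$ for $t<1$ and to $(1+t)\varphi-d$ for $t>1$. As above, it is stationary, with $q=q^1$. For $t>1$ we have $\int_\Omega\varphi\,\partial_ty=t\|\varphi\|_2^2$, so $\int_\Omega\mathcal E\,dx\equiv0$. However, $u_+-u_-=2\varphi$ and $u_++u_-=2(\varphi-d)$, so (5.1) fails on a set of positive measure.

### 5.2. Case of a sparse control cost

Take $A=-\Delta$, $f=0$, $y_o=0$, $K=[-1,1]$, $L=0$ and $F=|u|-y/T$. Then $D=Q$. The solution of $P^*w=1$ satisfies $0<w\le T$ in $Q$, so

$$\int_Qy=\int_Qw\,Py\le T\int_Qu^+ .$$

Thus $\bar u=0$ is optimal, with $\bar y=\bar\xi=0$. Conditions (4.1c) and (4.1d) give $\eta=0$ and $q\le-w/T<0$ in $Q$. The exceptional set $D$ therefore cannot be omitted from (4.1f).

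## 6. Conclusion

The Pontryagin principle of [3] has a nondegenerate form under the same hypotheses. Under (B1)–(B3), it is completed by a balance law which restricts the times at which the state can leave the obstacle. Section 5.1 shows that directional derivatives of the reduced cost do not contain this information.

Two limitations remain. The sign conditions (4.1d) and (4.1f) are stated in terms of supports and Lebesgue measure, so they are coarser than the capacitary conditions of strong stationarity. When there are no control or state constraints and $F$ is differentiable in $u$, however, $q=-\bar F_u$ is unique, and (4.2) can be added to such a system with the same adjoint state. Finally, we have not studied conditions ensuring $\nu>0$ when state constraints are active.
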